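\documentclass[a4paper,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,fullpage,hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Zcal}{\mathcal{Z}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\sat}{sat}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
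\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Small linear programs whose tropicalization has no small formulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Under a regularity assumption, the tropicalization of the entropic central path of a polytope over Puiseux series is determined by the valuation of the polytope (Allamigeon, Aznag, Gaubert and Hamdi, 2020). We show that this valuation can be far more complex than the linear program it comes from. We consider tropical formulations, which are systems of order-preserving, additively homogeneous inequalities in three variables each, with auxiliary variables allowed. They capture tropical polyhedra and tropical Metzler spectrahedra. For a polytope derived from the $n\times n$ Birkhoff polytope, which is a projection of a linear program of size $O(n^2)$, every tropical formulation of the valuation has size $2^{\Omega(\sqrt n/\log n)}$, even if an arbitrary bounded error is allowed. For polytopes defined by suitable $0/1$ matrices with $d$ rows and $d^8$ columns, the bound is $2^{\Omega(d)}$, which is optimal up to a factor $\log d$ in the exponent. We also rule out polynomial-size monotone reductions from bipartite matching to mean payoff games and to turn-based stochastic games. The proofs extend Razborov's approximation method to monotone fixed point equations over the reals.
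\end{abstract}

\maketitle

\section{Introduction}

The entropic barrier of Bubeck and Eldan~\cite{BE15} is the Fenchel conjugate of the logarithmic Laplace transform of a convex body. Allamigeon, Aznag, Gaubert and Hamdi determined how its central path degenerates in a parametric family of linear programs. They work over the ordered field $\K$ of absolutely convergent generalized real Puiseux series in a large parameter $t$. The valuation $\val\colon\K\to\T\coloneqq\R\cup\{-\infty\}$ returns the leading exponent of a series, and a subset of $\T^k$ is \emph{regular} if it is the closure of its interior.

\begin{theorem*}[\cite{AAGH20}]
Let $\bm\Pcal\subset\K_{\geq0}^k$ be a polyhedron which contains $0$ and has a regular valuation. Let $\bm c\in\K_{>0}^k$ and $\bm\mu\in\K_{>0}$. As $t\to+\infty$, the image under $\log_t$ of the point of parameter $\bm\mu(t)$ on the entropic central path of $(\bm\Pcal(t),\bm c(t))$ tends to the greatest element of
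\[
\{x\in\val\bm\Pcal\colon \max_i(\val\bm c_i+x_i)\leq\val\bm\mu\}\,.
\]
\end{theorem*}

Every finite point $x$ of $\val\bm\Pcal$ arises as such a limit, with $\val\bm c=-x$ and $\bm\mu=1$. Describing the tropical central paths for all objective functions therefore amounts to describing $\val\bm\Pcal$.

In the instances of~\cite{ABGJ18,AAGH20}, this description is obtained by replacing sums with maxima and products with sums in the defining inequalities. The path is then the greatest solution of a tropical linear system of the same size as the linear program, and such systems are equivalent to mean payoff games~\cite{AGG12}. This correspondence underlies the tropical approach to Smale's ninth problem, both its transfer theorems~\cite{ABGJ14} and its lower bounds for interior point methods~\cite{ABGJ18,AGV22}.

In one direction the correspondence costs nothing: every tropical polyhedron is the valuation of a polyhedron cut out of the nonnegative orthant by equally many inequalities~\cite[Proposition~2.6]{ABGJ15}. In the other direction, cancellations can force $\val\bm\Pcal$ to have many more inequalities than $\bm\Pcal$. One could hope that auxiliary variables repair this, possibly together with the averaging operations of stochastic games. Up to bounded error on the logarithmic scale, linear programs would then be no more expressive than games. We prove that this is not the case.

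We use a generous notion of description. A \emph{tropical formulation} is a finite system of constraints
\begin{equation}\label{eq:constraint}
v_i\leq g(v_j,v_l)
\end{equation}
in variables $v_0,v_1,\ldots\in\T$, with $v_0$ fixed to $0$. Each constraint has its own function $g\colon\T^2\to\T$, which is continuous, nondecreasing, and satisfies $g(a+\lambda,b+\lambda)=g(a,b)+\lambda$ for all $\lambda\in\R$. The system is a formulation \emph{of} $\Ycal\subset\T^k$ if $\Ycal$ is the projection of its solution set on $(v_1,\dots,v_k)$. Its \emph{size} is the number of variables plus the number of constraints. Tropical polyhedra and tropical Metzler spectrahedra take this form with a polynomial overhead (Section~\ref{sec:prelim}). Two subsets of $\T^k$ are \emph{at finite distance} if, for some $\kappa\in\R_{\geq0}$, every point $x$ of either set admits a point $x'$ of the other with $x-\kappa\one\leq x'\leq x+\kappa\one$.

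Given a matrix $A\in\{0,1\}^{d\times m}$ without zero column and $\omega\in\{1,2\}$, we set
\begin{equation}\label{eq:polytope}
\bm\Pcal(A,\omega)\coloneqq\bigl\{(\bm z,\bm x)\in\K^{1+m}\colon 0\leq\bm z\leq1\,,\ \exists\bm y\in\K^m,\ 0\leq\bm y\leq\bm x\leq\one\,,\ \bm z\one\leq A\bm y\leq\omega\bm z\one\bigr\}\,.
\end{equation}
This is a projection of a polytope with $O(m+d)$ inequalities. When $\omega=1$ and $A$ is the incidence matrix of the complete bipartite graph $K_{n,n}$, the vector $\bm y$ is $\bm z$ times a doubly stochastic matrix. We denote the resulting polytope by $\bm\Bcal_n$. It satisfies the assumptions of the theorem above, and
\[
\val\bm\Bcal_n=\bigl\{(z,x)\colon x\leq0\,,\ z\leq\max_{\sigma}\min_i x_{i\sigma(i)}\bigr\}\,,
\]
where $\sigma$ ranges over permutations (Proposition~\ref{prop:val}). Its tropical entropic central path thus solves the bottleneck assignment problem. Our main result is the following.

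\begin{theorem}\label{th:birkhoff}
Every tropical formulation of a set at finite distance from $\val\bm\Bcal_n$ has size $2^{\Omega(\sqrt n/\log n)}$.
\end{theorem}

The implied constant is absolute. It depends neither on the distance nor on the functions $g$. For every $A$, enumerating the supports of basic solutions gives a formulation of $\val\bm\Pcal(A,\omega)$ of size $(m+1)^{O(d)}$. Our second result shows that this enumeration can be nearly optimal.

\begin{theorem}\label{th:optimal}
For a matrix $A$, let $\tau(A)$ be the least size of a tropical formulation of a set at finite distance from $\val\bm\Pcal(A,2)$.
\begin{enumerate}
\item[(i)] For all large $d$, some $0/1$ matrix $A$ with $d$ rows and $d^8$ nonzero columns satisfies $\tau(A)\geq2^{\Omega(d)}$. Every such matrix satisfies $\tau(A)\leq2^{O(d\log d)}$.
\item[(ii)] For every $0<\eta<1/2$ and all large $d$, some $0/1$ matrix $A$ with $d$ rows and $m=d^2$ nonzero columns satisfies $\tau(A)\geq2^{m^{1/2-\eta}}$.
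\end{enumerate}
\end{theorem}

The matrices of Theorem~\ref{th:optimal} are obtained by a random choice. The lower bounds of both theorems also hold for polyhedra with a regular valuation which project on our polytopes by forgetting coordinates (Corollary~\ref{cor:regular}). In this sense, the regularity assumption of~\cite{AAGH20,AGV22} cannot be enforced on an extended formulation at polynomial cost. We obtain related bounds for real systems of Bellman inequalities, for monotone reductions to games, and for a tropical linear space (Corollaries~\ref{cor:bellman}--\ref{cor:linear}). All these results concern monotone representations. They do not exclude adaptive or nonmonotone reductions from linear programming to games.

Our proofs build on Razborov's approximation method for monotone circuits~\cite{Raz85}. We use real-valued approximators, as Pudl\'ak does~\cite{Pud97}, and a probabilistic closure as in~\cite{Ros14,CKR20}. The closest earlier work is the lower bound $2^{n^{1/3-o(1)}}$ of Cavalar, G\"o\"os, Riazanov, Sofronova and Sokolov for monotone Boolean circuits deciding bipartite matching~\cite{CGRSS25}. Matching was used in~\cite{OP19} to show that linear programs are stronger than such circuits. Exponential bounds for acyclic tropical circuits computing the support function of the Birkhoff polytope appear in~\cite{JS82,HeS26}.

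These results do not apply to tropical formulations, because the constraints~\eqref{eq:constraint} may form cycles. Boolean circuits with loops have been related to the approximation method before~\cite{NM95}, but monotone Boolean loops can be unrolled at quadratic cost. Over the reals, the number of rounds of value iteration is not bounded in terms of the size of the system.

Two ingredients overcome this difficulty and give the stated exponents. First, we solve the fixed point equation in the lattice of approximators, so that each constraint contributes its error only once. Second, we count approximating terms with a one-sided concentration inequality instead of a sunflower lemma. Specialized to monotone Boolean circuits for matching, the argument raises the exponent $1/3$ of~\cite{CGRSS25} to $1/2$, although we claim no priority for that special case.

Section~\ref{sec:prelim} reduces tropical formulations to monotone fixed point equations. Section~\ref{sec:feedback} develops the approximation method for these equations. Theorems~\ref{th:birkhoff} and~\ref{th:optimal} are proved in Section~\ref{sec:main}, and the corollaries in Section~\ref{sec:cor}.

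\section{Preliminaries on tropical formulations and monotone systems}\label{sec:prelim}

We write $[m]=\{1,\dots,m\}$ and equip $\T$ with the order topology. A \emph{tropical affine form} in $N$ variables is a map $f(v)=\max_{0\leq j\leq N}(f_j+v_j)$, where $f_j\in\T$ and $v_0=0$. A \emph{tropical polyhedron} is defined by finitely many inequalities $f\leq h$ between such forms. With new variables $p_0,\dots,p_N$, one such inequality is expressed by
\[
p_0\leq h_0+v_0\,,\qquad p_j\leq\max(p_{j-1},h_j+v_j)\quad(j\geq1)\,,\qquad v_j\leq p_N-f_j\quad(f_j\neq-\infty)\,.
\]
A tropical polyhedron with $N$ variables and $M\geq1$ inequalities thus has a formulation of size $O(NM)$. The function $g(a,b)=(a+b)/2$ handles in the same way the inequalities $2f\leq h+h'$, which define tropical Metzler spectrahedra and encode stochastic mean payoff games~\cite{AGS18}.

We say that $S\subset[m]$ is \emph{feasible} for $(A,\omega)$ if some $y\in\R_{\geq0}^m$ with support in $S$ satisfies $\one\leq Ay\leq\omega\one$. Such a vector has entries at most $2$. For $\bm\Bcal_n$, the Birkhoff--von Neumann theorem shows that the feasible sets are the graphs containing a perfect matching.

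\begin{proposition}\label{prop:val}
Let $\beta(x)$ be the maximum of $\min_{e\in S}x_e$ over the feasible sets $S$, or $-\infty$ if there is none. Then
\[
\val\bm\Pcal(A,\omega)=\{(z,x)\in\T^{1+m}\colon x\leq0\,,\ z\leq\beta(x)\}\,.
\]
This set has a tropical formulation of size $(m+1)^{O(d)}$. It is regular if a feasible set exists.
\end{proposition}

\begin{proof}
Take $(\bm z,\bm x,\bm y)$ as in~\eqref{eq:polytope} with $\bm z\neq0$. The entries of $\bm y/\bm z$ lie between $0$ and $2$, and their constant coefficients form a real vector $y\geq0$ with $\one\leq Ay\leq\omega\one$. On the support of $y$ we have $\val\bm x_e\geq\val\bm y_e=\val\bm z$. Hence $\val\bm z\leq\beta(\val\bm x)$.

Conversely, let $x\leq0$ and $-\infty<z\leq\min_{e\in S}x_e$, where $S$ is feasible with witness $y$. Then $\bm x=t^x$, $\bm z=t^z/2$ and $\bm y=\bm zy$ satisfy~\eqref{eq:polytope}. If $z=-\infty$, we take $\bm z=0$ and $\bm y=0$.

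By Carath\'eodory's theorem, every feasible set contains a feasible set with at most $d$ elements. We introduce a variable $v_S$ for each of the latter. The inequalities $x\leq0$, $v_S\leq x_e$ for $e\in S$, and $z\leq\max_Sv_S$ give the announced formulation.

Finally, the set is closed. If a feasible set exists, each of its points $(z,x)$ is the limit as $k\to\infty$ of the interior points with coordinates $\max(z,-k)-2/k$ and $\max(x_e,-k)-1/k$.
\end{proof}

We only use a small part of the structure of these sets. Let $\Scal$ and $\Gcal$ be two families of subsets of $[m]$. Given $a,\theta\in\R$, a set $\Ycal\subset\T^{1+m}$ \emph{accepts} $X\subset[m]$ if it contains a point $(z,x)$ with $z\geq\theta$ and $x_e\leq a$ for all $e\notin X$. It \emph{recognizes} $(\Scal,\Gcal)$ if, for some $a$ and $\theta$, it accepts every member of $\Scal$ and no member of $\Gcal$.

\begin{lemma}\label{lemma:distance}
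Suppose that $\Zcal\subset\T^{1+m}$ has the two following properties:
\begin{enumerate}
\item[(a)] for every $S\in\Scal$, it contains a point $(0,x)$ with $x_e=-\infty$ for all $e\notin S$;
\item[(b)] for every $G\in\Gcal$, all its points satisfy $z\leq\max_{e\notin G}x_e$.
\end{enumerate}
Then every set $\Ycal$ at finite distance from $\Zcal$ recognizes $(\Scal,\Gcal)$. Moreover, $a$ and $\theta$ can be chosen so that each $S\in\Scal$ is accepted through a point with $z>\theta$ and $x_e=-\infty$ for $e\notin S$.
\end{lemma}

\begin{proof}
Let $\kappa$ bound the distance, and set $\theta=-\kappa-1$ and $a=-3\kappa-2$. For $S\in\Scal$, property~(a) gives a point of $\Ycal$ with $z\geq-\kappa$ and $x_e=-\infty$ outside $S$. If $(z,x)\in\Ycal$ satisfies $x_e\leq a$ outside some $G\in\Gcal$, property~(b) gives $z\leq a+2\kappa<\theta$.
\end{proof}

A \emph{monotone system} with $N$ variables is a map $F\colon I^N\times2^{[m]}\to I^N$, where $I$ is a compact real interval, with two properties. The vector $F(v;X)$ is nondecreasing in $v$ and in $X$. Each $F_i$ depends on at most five arguments among the variables $v_j$ and the bits ``$e\in X$''. No continuity is required. We say that $F$ \emph{separates} $(\Scal,\Gcal)$ if
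\[
v=F(v;S)\,,\quad v'=F(v';G)\,,\quad S\in\Scal\,,\quad G\in\Gcal\qquad\Longrightarrow\qquad v_1>v'_1\,.
\]
We use the Knaster--Tarski theorem~\cite{Tar55} in the following form. A nondecreasing self-map $f$ of a product of compact intervals has a fixed point. It has one above every $v$ with $v\leq f(v)$, and one below every $v$ with $v\geq f(v)$.

\begin{proposition}\label{prop:system}
If a set recognizing $(\Scal,\Gcal)$ has a tropical formulation of size $N$, then some monotone system with at most $N+1$ variables separates $(\Scal,\Gcal)$.
\end{proposition}

\begin{proof}
We first normalize the formulation. Suppose that a variable $u$ is the left-hand side of $k>2$ constraints, with right-hand sides $g_1,\dots,g_k$. We set $u^1=u$, add variables $u^2,\dots,u^k$, and replace these constraints by $u^j\leq g_j$ for $j\leq k$ and $u^j\leq u^{j+1}$ for $j<k$. Next, we add a variable $v_*$ with constraints $v_*\leq v_0$ and $v_*\leq z-\theta$, and we relax $v_0=0$ to $v_0\leq0$.

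There are now at most $N+1$ variables. Since $v_*\geq0$ forces $v_0=0$, a set $X$ is accepted if and only if there is a solution with $v_*\geq0$ and $x_e\leq a$ for $e\notin X$. We fix such a solution for each $S\in\Scal$, and a real $M\geq\max(0,a)$ bounding all their entries from above.

Let $H_i(v;X)$ be the minimum of $M$ and of the right-hand sides of the at most two constraints~\eqref{eq:constraint} on $v_i$. We include $0$ in this minimum if $v_i$ is $v_0$, and $a$ if $v_i$ is $x_e$ with $e\notin X$. For $L>1$, define
\[
F^L_i(v;X)\coloneqq\max\bigl(-L,\ (1-1/L)H_i(v;X)+M/L\bigr)\,.
\]
This is a monotone system on $I=[-L,M]$. We have $H(v+\lambda\one;X)\leq H(v;X)+\lambda\one$ for $\lambda\geq0$. Hence $F^L(\cdot;X)$ is a contraction in the sup-norm, and it has a unique fixed point $v^L(X)$.

Let $S\in\Scal$, let $v$ be the solution fixed above, and let $\bar v=\max(v,-L\one)$. Since $H_i\leq M$, we have
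\[
F^L_i(\bar v;S)\geq\max(-L,H_i(v;S))\geq\bar v_i\,.
\]
Therefore $v^L(S)\geq\bar v$, and $v^L_*(S)\geq0$.

Let $G\in\Gcal$, and suppose that $v^L_*(G)\geq0$ for a sequence of values $L\to\infty$. Along a subsequence, $v^L(G)$ converges to a vector $v$ with entries in $[-\infty,M]$. If $v_i$ is finite, then eventually $v^L_i(G)>-L$, and the continuity of $H_i$ gives $v_i=H_i(v;G)$. Thus $v\leq H(v;G)$ and $v_*\geq0$. This means that $G$ is accepted, a contradiction. For large $L$, the system $F^L$ therefore separates $(\Scal,\Gcal)$, with $v_*$ as its first variable.
\end{proof}

\begin{remark}
It is essential that separation refers to all fixed points. Least fixed points alone compute every monotone Boolean function with $O(m)$ variables. Indeed, let $C_0,\dots,C_{J-1}\subset[m]$ be the clauses of the function, and take $I=[0,J]$. Set $u_e=\lfloor c\rfloor+1$ if $c<J$ and $e\in X\cap C_{\lfloor c\rfloor}$, and $u_e=\lfloor c\rfloor$ otherwise. Close the loop by $c=\max_eu_e$, computed through binary maxima. The least fixed point has $c=J$ exactly when $X$ meets every clause. The homogeneity of the functions $g$ is what excludes such counters in Proposition~\ref{prop:system}.
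\end{remark}

\section{The approximation method for fixed point equations}\label{sec:feedback}

In this section, we fix two random subsets $S$ and $G$ of $[m]$, and two positive integers $N$ and $w$. We set
\begin{equation}\label{eq:parameters}
\Rcal\coloneqq\{R\subset[m]\colon|R|\leq5w\}\,,\qquad\eps\coloneqq\frac1{4N|\Rcal|^2}\,.
\end{equation}
A function $\phi\colon\Rcal\to[0,1]$ is evaluated on an arbitrary set $X\subset[m]$ by
\[
\widehat\phi(X)\coloneqq\max\{\phi(R)\colon R\in\Rcal,\ R\subset X\}\,.
\]
For $R\in\Rcal$, we denote by $E_\phi(R)$ the event that $R\subset G$ and $\widehat\phi(G)\leq\phi(R)$. We say that $\phi$ is \emph{saturated} if $\Pr[E_\phi(R)]\geq\eps$ whenever $\phi(R)<1$.

A saturated function is nondecreasing. Indeed, if $R'\subset R$ and $\phi(R)<1$, any outcome in $E_\phi(R)$ gives $\phi(R')\leq\widehat\phi(G)\leq\phi(R)$.

\begin{lemma}\label{lemma:saturation}
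Every $\psi\colon\Rcal\to[0,1]$ has a least saturated majorant $\sat\psi$, and
\[
\Pr\bigl[\widehat{\sat\psi}(G)\neq\widehat\psi(G)\bigr]\leq|\Rcal|^2\eps\,.
\]
\end{lemma}

\begin{proof}
Let $\Lambda$ consist of $1$ and the values of $\psi$. We start from $\phi=\psi$. As long as some $R$ satisfies $\phi(R)<1$ and $\Pr[E_\phi(R)]<\eps$, we raise $\phi(R)$ to the next element $\lambda$ of $\Lambda$. Since $\widehat\phi$ takes its values in $\Lambda$, this step changes $\widehat\phi(G)$ only on the event $E_\phi(R)$. There are at most $|\Rcal|^2$ steps, so the final function is saturated and satisfies the stated bound.

It remains to check that a step preserves the inequality $\phi\leq\chi$ for any saturated function $\chi$. Otherwise $\chi(R)<\lambda\leq1$. On the event $E_\chi(R)$ we then have $\widehat\phi(G)\leq\widehat\chi(G)<\lambda$, and so $\widehat\phi(G)\leq\phi(R)$. This gives $\eps\leq\Pr[E_\chi(R)]\leq\Pr[E_\phi(R)]<\eps$, a contradiction.
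\end{proof}

In particular, the map $\psi\mapsto\sat\psi$ is nondecreasing. We say that $R\in\Rcal$ is \emph{critical} for $\phi$ if $\phi(R')<\phi(R)$ for every proper subset $R'$ of $R$. The maximum defining $\widehat\phi(X)$ is always attained at a critical set, namely at any inclusion-minimal maximizer.

\begin{proposition}\label{prop:criterion}
Suppose that $\Pr[S\in\Scal]\geq1/2$ and $\Pr[G\in\Gcal]\geq1/2$. Let $0<\gamma\leq1/10$ satisfy $N\gamma^w\leq1$. Suppose that for every saturated $\phi$ and every $\ell\geq1$,
\begin{equation}\label{eq:critical}
\Pr[S\text{ contains a critical set of }\phi\text{ with }\ell\text{ elements}]\leq2\gamma^\ell\,.
\end{equation}
Then no monotone system with $N$ variables separates $(\Scal,\Gcal)$.
\end{proposition}

\begin{proof}
Let $F$ be a monotone system with $N$ variables. Up to rescaling, $I=[0,1]$. To a tuple $\phi=(\phi_1,\dots,\phi_N)$ of functions $\Rcal\to[0,1]$, we associate the functions
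\[
\psi_i(R)\coloneqq F_i\bigl(\phi_1(R),\dots,\phi_N(R);R\bigr)\,.
\]
The map $\phi\mapsto(\sat\psi_1,\dots,\sat\psi_N)$ is a nondecreasing self-map of $[0,1]^{[N]\times\Rcal}$. We let $\phi$ be one of its fixed points, so that $\phi_i=\sat\psi_i$ for all $i$.

We first choose an outcome of $G$. By Lemma~\ref{lemma:saturation} and~\eqref{eq:parameters}, the equalities $\widehat\phi_i(G)=\widehat\psi_i(G)$ hold for all $i$ with probability at least $3/4$. We fix an outcome $G\in\Gcal$ for which they hold, and set $v'_i\coloneqq\widehat\phi_i(G)$. Every $R\in\Rcal$ contained in $G$ satisfies $\phi_j(R)\leq v'_j$ for all $j$, hence $\psi_i(R)\leq F_i(v';G)$. Maximizing over $R$ gives
\begin{equation}\label{eq:sub}
v'\leq F(v';G)\,.
\end{equation}

We next choose an outcome of $S$. By~\eqref{eq:critical}, for each $i$ and $k\geq0$, the probability that $S$ contains a critical set of $\phi_i$ with more than $k$ elements is at most $2\gamma^{k+1}/(1-\gamma)\leq\frac29\gamma^k$. We apply this with $k=w$ to every $\phi_i$, and with $k=0$ to $\phi_1$. Since $\frac29N\gamma^w+\frac29<\frac12$, there is an outcome $S\in\Scal$ with the two following properties:
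\begin{itemize}
\item each value $v_j\coloneqq\widehat\phi_j(S)$ is attained at a set $R_j\subset S$ with $|R_j|\leq w$;
\item $v_1=\phi_1(\emptyset)$.
\end{itemize}

Fix $i$. Let $R$ be the union of the sets $R_j$ over the variables read by $F_i$, together with the elements of $S$ whose bits are read by $F_i$. Then $R\in\Rcal$ and $R\subset S$, and the two sets agree on the bits read by $F_i$. Saturated functions are nondecreasing, so $\phi_j(R)\geq v_j$ for the variables read by $F_i$. Hence $v_i\geq\phi_i(R)\geq\psi_i(R)\geq F_i(v;S)$, that is,
\begin{equation}\label{eq:super}
v\geq F(v;S)\,.
\end{equation}

By~\eqref{eq:super}, the map $F(\cdot;S)$ has a fixed point below $v$. By~\eqref{eq:sub}, the map $F(\cdot;G)$ has a fixed point above $v'$. As $v_1=\phi_1(\emptyset)\leq v'_1$, the system $F$ does not separate $(\Scal,\Gcal)$.
\end{proof}

\section{Proof of Theorems~\ref{th:birkhoff} and~\ref{th:optimal}}\label{sec:main}

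We now suppose that every column of $A$ has exactly $r$ nonzero entries. We view $e\in[m]$ as an \emph{edge}, that is, as a set of $r$ \emph{vertices} in $[d]$. Repeated edges are allowed. For $W\subset[d]$, we set
\[
G(W)\coloneqq\{e\in[m]\colon|e\cap W|\geq r/2\}\,.
\]
In this section, $\Scal$ is the family of feasible sets and $\Gcal\coloneqq\{G(W)\colon|W|<d/4\}$.

\begin{lemma}\label{lemma:blocked}
For every $G\in\Gcal$, the inequality $\bm z\leq r\sum_{e\notin G}\bm x_e$ is valid on $\bm\Pcal(A,\omega)$. Consequently, $\val\bm\Pcal(A,\omega)$ has properties \textup{(a)} and \textup{(b)} of Lemma~\ref{lemma:distance}.
\end{lemma}

\begin{proof}
Let $G=G(W)$ with $4|W|\leq d-1$, and take $(\bm z,\bm x,\bm y)$ as in~\eqref{eq:polytope}. Then
\[
d\bm z\leq r\sum_e\bm y_e\leq2\sum_{i\in W}(A\bm y)_i+r\sum_{e\notin G}\bm x_e\leq4|W|\bm z+r\sum_{e\notin G}\bm x_e\,.
\]
This proves the inequality, and~(b) follows by taking valuations. Property~(a) follows from Proposition~\ref{prop:val}.
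\end{proof}

Let $W$ contain each vertex independently with probability $1/8$, and let $\nu$ be its law. We apply Section~\ref{sec:feedback} to $G=G(W)$. Markov's inequality gives $\Pr[G\in\Gcal]\geq1/2$.

To count critical sets, we use a sparser random set $U$, which contains each vertex independently with probability $1/16$. The next lemma says that $U$ is almost contained in some member of any family that is not too unlikely under $\nu$. It is a variant of Talagrand's one-sided inequalities on the cube, and the proof follows his induction~\cite[Section~2.3]{Tal95}.

\begin{lemma}\label{lemma:concentration}
Let $\Wcal$ be a nonempty family of subsets of $[d]$, and let $\delta(U,\Wcal)\coloneqq\min_{W\in\Wcal}|U\setminus W|$. Then $\E\,2^{\delta(U,\Wcal)}\leq1/\nu(\Wcal)$.
\end{lemma}

\begin{proof}
We use induction on $d$, the case $d=0$ being trivial. Closing $\Wcal$ under taking subsets does not change $\delta$ and does not decrease $\nu(\Wcal)$, so we assume that it is closed. Let
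\[
\Wcal_0=\{W\subset[d-1]\colon W\in\Wcal\}\,,\qquad\Wcal_1=\{W\subset[d-1]\colon W\cup\{d\}\in\Wcal\}\subset\Wcal_0\,.
\]
We write their measures as $\nu_0>0$ and $\lambda\nu_0$, with $\lambda\in[0,1]$. Then $\nu(\Wcal)=\nu_0(1-(1-\lambda)/8)$.

Put $U'=U\setminus\{d\}$. If $d\notin U$, then $\delta(U,\Wcal)\leq\delta(U',\Wcal_0)$. If $d\in U$, then $\delta(U,\Wcal)$ is at most $1+\delta(U',\Wcal_0)$, and also at most $\delta(U',\Wcal_1)$ when $\lambda>0$. Since $\min(2,1/\lambda)\leq1+2(1-\lambda)$, the induction hypothesis gives
\[
\E\,2^{\delta(U,\Wcal)}\leq\frac1{\nu_0}\Bigl(\frac{15}{16}+\frac1{16}\min(2,1/\lambda)\Bigr)\leq\frac1{\nu_0}\Bigl(1+\frac{1-\lambda}8\Bigr)\leq\frac1{\nu(\Wcal)}\,.\qedhere
\]
\end{proof}

A set $T$ of vertices \emph{captures} an edge $e$ if $|e\cap T|>r/2$. Given positive integers $\rho$ and $\Delta$, we say that $A$ is \emph{$(\rho,\Delta)$-sparse} if every set of at most $\rho$ vertices captures at most $\Delta$ edges.

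\begin{lemma}\label{lemma:count}
Suppose that $A$ is $(\rho,\Delta)$-sparse and that $2^\rho\geq|\Rcal|^2/\eps$. Then a saturated function has at most $2(16^r\Delta)^\ell$ critical sets with $\ell$ elements.
\end{lemma}

\begin{proof}
Let $\phi$ be saturated. For $R\in\Rcal$ with $\phi(R)<1$, let $\Wcal_R$ be the family of sets $W$ for which $E_\phi(R)$ occurs. Thus $\nu(\Wcal_R)\geq\eps$. We call $U$ \emph{good} if $\delta(U,\Wcal_R)\leq\rho$ for all such $R$. By Lemma~\ref{lemma:concentration} and Markov's inequality, $U$ fails to be good with probability at most $|\Rcal|2^{-\rho}/\eps\leq1/|\Rcal|$.

Fix a good set $U$. For each $R$ as above, choose $W_R\in\Wcal_R$ with $|U\setminus W_R|\leq\rho$. Let $D_R$ be the set of edges captured by $U\setminus W_R$, so that $|D_R|\leq\Delta$.

Let $C$ be a critical set whose edges are all contained in $U$. We claim that for every proper subset $R$ of $C$, the set $C\setminus R$ meets $D_R$. Indeed, $\phi(R)<\phi(C)\leq1$, so $W_R$ is defined. Since $\widehat\phi(G(W_R))\leq\phi(R)<\phi(C)$, some edge $e\in C$ lies outside $G(W_R)$. It does not belong to $R$, because $R\subset G(W_R)$. It is contained in $U$ and has fewer than $r/2$ vertices in $W_R$, hence it belongs to $D_R$.

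By the claim, $C$ can be built from the empty set by repeatedly adding to the current set $R$ an edge of $D_R$. Let $Z(U)$ be the number of critical sets with $\ell$ elements whose edges are all contained in $U$. We have shown that $Z(U)\leq\Delta^\ell$ if $U$ is good. Otherwise $Z(U)\leq|\Rcal|$. Therefore $\E Z(U)\leq\Delta^\ell+1\leq2\Delta^\ell$. On the other hand, $\ell$ edges cover at most $r\ell$ vertices, so each critical set with $\ell$ elements contributes at least $16^{-r\ell}$ to $\E Z(U)$.
\end{proof}

A random set $S\subset[m]$ is \emph{$q$-spread} if $\Pr[R\subset S]\leq q^{|R|}$ for all $R\subset[m]$.

\begin{proposition}\label{prop:bound}
Suppose that $A$ is $(\rho,\Delta)$-sparse, and that some $q$-spread random set is feasible with probability at least $1/2$. Suppose also that
\[
\gamma\coloneqq16^rq\Delta\leq\frac1{10}\qquad\text{and}\qquad w\coloneqq\Bigl\lfloor\frac{\rho}{40\log_2(m+1)}\Bigr\rfloor\geq1\,.
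\]
Then every monotone system separating $(\Scal,\Gcal)$ has at least $\min(\gamma^{-w},2^{\rho/2-2})$ variables.
\end{proposition}

\begin{proof}
Let $N$ be smaller than this minimum. As $|\Rcal|^4\leq(m+1)^{20w}\leq2^{\rho/2}$, we have $|\Rcal|^2/\eps=4N|\Rcal|^4\leq2^\rho$. Lemma~\ref{lemma:count} and a union bound give~\eqref{eq:critical}. Since $N\gamma^w\leq1$, Proposition~\ref{prop:criterion} applies.
\end{proof}

By Lemmas~\ref{lemma:distance} and~\ref{lemma:blocked}, every set at finite distance from $\val\bm\Pcal(A,\omega)$ recognizes $(\Scal,\Gcal)$. In view of Proposition~\ref{prop:system}, it only remains to choose the parameters in Proposition~\ref{prop:bound}.

\begin{proof}[Proof of Theorem~\ref{th:birkhoff}]
Here $r=2$, $d=2n$ and $m=n^2$. A captured edge has both endpoints in the capturing set, so $A$ is $(\rho,\rho^2)$-sparse for every $\rho$.

A uniformly random perfect matching is feasible. It contains $\ell\leq n$ given edges with probability at most $(n-\ell)!/n!\leq(n!)^{-\ell/n}\leq(3/n)^\ell$, so it is $(3/n)$-spread. With $\rho=\lfloor\sqrt n/100\rfloor$, we get $\gamma\leq768/10^4<1/10$ and $w=\Theta(\sqrt n/\log n)$. For large $n$, the bound of Proposition~\ref{prop:bound} is therefore $2^{\Omega(\sqrt n/\log n)}$.
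\end{proof}

\begin{lemma}\label{lemma:random}
Let $d\geq4$ and $1\leq r,\rho\leq d$. Suppose that
\[
m\,2^r(\rho/d)^{r/2}\leq\frac1d\qquad\text{and}\qquad q\coloneqq\frac{81\,d\ln d}{rm}\leq1\,.
\]
Then there is a $(\rho,\rho)$-sparse matrix $A\in\{0,1\}^{d\times m}$ with $r$ ones per column, and a $q$-spread random set which is feasible for $(A,2)$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
We choose the $m$ edges independently and uniformly among the $r$-subsets of $[d]$. A fixed set of $\rho$ vertices captures a given edge with probability at most $2^r(\rho/d)^{r/2}$. By the first assumption, it captures more than $\rho$ edges with probability at most $d^{-\rho-1}$. There are at most $d^\rho$ such sets, so $A$ fails to be $(\rho,\rho)$-sparse with probability at most $1/d$.

Let $S$ contain each element of $[m]$ independently with probability $q$. This set is $q$-spread. Over the joint choice of $A$ and $S$, the number of edges of $S$ through a given vertex is binomial with mean $81\ln d$. By the Chernoff bound, it lies outside $[54\ln d,108\ln d]$ with probability at most $2\exp(-81\ln d/27)=2d^{-3}$. If this happens for no vertex, the indicator vector of $S$ divided by $54\ln d$ shows that $S$ is feasible.

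Hence $S$ is infeasible with probability at most $2/d^2$. By Markov's inequality, the matrices $A$ for which this probability exceeds $1/2$ have total probability at most $4/d^2$. As $1/d+4/d^2<1$, a suitable matrix exists.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:optimal}]
We apply Lemma~\ref{lemma:random}, and then Proposition~\ref{prop:bound} with $\Delta=\rho$. Throughout, $d$ is large.

(i) Take $m=d^8$, $r=\lceil\log_2d\rceil$ and $\rho=\lfloor2^{-20}d\rfloor$. Then $2^r(\rho/d)^{r/2}\leq2^{-9r}\leq d^{-9}$ and $q\leq81d^{-7}$, so the lemma applies. Since $16^r\leq16d^4$, we have $\gamma\leq1296d^{-2}\leq1/d$. Moreover $w=\Theta(d/\log d)$, so both $\gamma^{-w}$ and $2^{\rho/2-2}$ are at least $2^{\Omega(d)}$. The upper bound is given by Proposition~\ref{prop:val}.

(ii) Take $m=d^2$, $r=\lceil8/\eta\rceil$ and $\rho=\lfloor d^{1-\eta}\rfloor$. Then $2^r(\rho/d)^{r/2}\leq2^rd^{-4}\leq d^{-3}$ and $q\leq1$, so the lemma applies. With constants depending on $\eta$, we have $\gamma=O(d^{-\eta}\ln d)$, hence $\gamma\leq d^{-\eta/2}$, and $w=\Theta(d^{1-\eta}/\log d)$. The resulting bound is $2^{\Omega(d^{1-\eta})}$, which exceeds $2^{d^{1-2\eta}}=2^{m^{1/2-\eta}}$.
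\end{proof}

\section{Regular lifts, games and tropical linear spaces}\label{sec:cor}

In the first two corollaries, $\bm\Pcal$ is $\bm\Bcal_n$ or one of the polytopes constructed in the proof of Theorem~\ref{th:optimal}. The families $\Scal$ and $\Gcal$ are those of Section~\ref{sec:main}. We denote by $N_0$ the corresponding lower bound, namely $2^{\Omega(\sqrt n/\log n)}$, $2^{\Omega(d)}$ or $2^{m^{1/2-\eta}}$. The proofs above show that it applies to the tropical formulations of every set recognizing $(\Scal,\Gcal)$.

The polytope $\bm\Pcal$ has a regular valuation, and~\eqref{eq:polytope} is a small extended formulation of it. The next result shows that no extended formulation by coordinate projection has both qualities.

\begin{corollary}\label{cor:regular}
Let $\bm\Qcal$ be cut out of $\K_{\geq0}^N$ by $M$ linear inequalities, and suppose that $\val\bm\Qcal$ is regular. Suppose that the projection of $\val\bm\Qcal$ on the first $1+m$ coordinates is at finite distance from $\val\bm\Pcal$, as is the case if the same projection maps $\bm\Qcal$ onto $\bm\Pcal$. Then $N+M=\Omega(\sqrt{N_0})$.
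\end{corollary}

\begin{proof}
We write the inequalities as $\bm f_k\leq\bm h_k$, where both affine forms have nonnegative coefficients, and where no variable, nor the constant term, occurs on both sides. Taking the valuations of the coefficients gives tropical affine forms $f_k$ and $h_k$. For $\xi>0$, consider the tropical polyhedron
\[
\Xcal_\xi\coloneqq\{v\in\T^N\colon f_k(v)+\xi\leq h_k(v)\text{ for all }k\}\,.
\]
If $v\in\Xcal_\xi$, then $t^v\in\bm\Qcal$. Thus $\Xcal_\xi\subset\val\bm\Qcal$.

We claim that every open set meeting $\val\bm\Qcal$ meets $\Xcal_\xi$ for all small $\xi$. By regularity, it contains a nonempty open subset of $\R^N$ included in $\val\bm\Qcal$. There we have $f_k\leq h_k$ for all $k$. We pick a point of this subset outside the finitely many hyperplanes on which a finite term of some $f_k$ equals a finite term of $h_k$. At this point, each $k$ satisfies $f_k<h_k$ or $f_k=-\infty$. This proves the claim.

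Let $a$ and $\theta$ be given by Lemma~\ref{lemma:distance} for the projection of $\val\bm\Qcal$. For each $S\in\Scal$, the open set defined by $z>\theta$ and $x_e<a$ for $e\notin S$ meets $\val\bm\Qcal$. Hence, for small $\xi$, the projection of $\Xcal_\xi$ accepts every member of $\Scal$. It accepts no member of $\Gcal$, since $\Xcal_\xi\subset\val\bm\Qcal$. It has a tropical formulation of size $O((N+M)^2)$, and the result follows.
\end{proof}

The next statement involves real polyhedra only. A \emph{Bellman inequality} has the form $u_i\leq b+\sum_ja_ju_j$ with $b\geq0$ and all $a_j\geq0$. Inequalities of this form describe the optimal cost of a Markov decision process with nonnegative costs. We set $\Pcal\coloneqq\bm\Pcal\cap\R^{1+m}$.

\begin{corollary}\label{cor:bellman}
Let a polyhedron be cut out of $\R_{\geq0}^N$ by $M$ Bellman inequalities. Suppose that its projection $\Qcal$ on the first $1+m$ coordinates satisfies $\Lambda^{-1}\Pcal\subset\Qcal\subset\Lambda\Pcal$ for some real $\Lambda\geq1$. Then $N+M=\Omega(\sqrt{N_0})$, uniformly in $\Lambda$.
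\end{corollary}

\begin{proof}
We split the sums into binary sums and use the functions $g(v,v')=\log(\alpha\exp v+\alpha'\exp v')$, with $\alpha,\alpha'\geq0$. This gives a tropical formulation of $\log\Qcal$ of size $O((N+M)^2)$.

Let $\theta=-\log(2\Lambda)$ and $a<\theta-\log(rm)$. For $S\in\Scal$, the point with $z=1/2$ and $x$ equal to the indicator vector of $S$ lies in $\Pcal$. Hence $\log\Qcal$ accepts $S$. The inequality of Lemma~\ref{lemma:blocked} is homogeneous, so it holds on $\Lambda\Pcal$. Hence $\log\Qcal$ accepts no member of $\Gcal$.
\end{proof}

We turn to games. In a \emph{turn-based stochastic game}, every state belongs to Max, to Min or to chance, and has at least one outgoing arc. Every arc carries a payoff. Deterministic mean payoff games are those without chance states. A \emph{monotone real circuit} is an acyclic circuit whose gates are arbitrary nondecreasing functions of two real arguments.

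\begin{corollary}\label{cor:games}
Consider a turn-based stochastic game with at most $N$ states and no parallel arcs. Its arcs, transition probabilities and initial state are fixed. Its payoffs are computed from the adjacency matrix of a graph $X\subset K_{n,n}$ by a monotone real circuit with at most $N$ gates. Suppose that the mean payoff value is larger for every graph with a perfect matching than for every graph without one. Then $N\geq2^{\Omega(\sqrt n/\log n)}$. The same holds for the discounted value, for any discount factor.
\end{corollary}

\begin{proof}
For $0<\alpha<1$, the normalized discounted values form the unique solution of the equations
\[
v_i=\operatorname{opt}_j\bigl(\alpha\,p_{ij}(X)+(1-\alpha)v_j\bigr)\,.
\]
Here $p_{ij}(X)$ is the payoff, and $\operatorname{opt}$ is a maximum, a minimum or an average according to the owner of state $i$. These values tend to the mean payoff values as $\alpha\to0$~\cite{LL69}. As there are finitely many graphs, it suffices to treat the discounted case.

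Let $I$ be a compact interval containing the values of all gates on all inputs. We introduce one variable per gate, and truncate the gate function to $I$. We add one variable per arc, and split each $\operatorname{opt}$ into binary maxima, minima or convex combinations. The result is a monotone system with $O(N^2)$ variables and a unique fixed point for every $X$. By Lemma~\ref{lemma:blocked}, no member of $\Gcal$ has a perfect matching, so this system separates $(\Scal,\Gcal)$. We conclude by Proposition~\ref{prop:bound}, with the parameters of the proof of Theorem~\ref{th:birkhoff}.
\end{proof}

Finally, the phenomenon already occurs for linear equations. Let $\bm\Lcal_n\subset\K^{1+n^2}$ be the linear space of pairs $(\bm z,\bm x)$ such that every row and every column of the matrix $\bm x$ sums to $\bm z$. The signs of the entries are unrestricted.

Lemma~\ref{lemma:count} does not apply here, and we use instead the matching sunflower lemma~\cite[Lemma~2]{CGRSS25}, at the price of a smaller exponent. Let $G$ be the set of monochromatic edges in a uniformly random $2$-coloring of the vertices of $K_{n,n}$. The lemma states that there is an absolute constant $c$ with the following property. For $0<\eps'<1/2$, every family of at least $(c\ell\log^2(\ell/\eps'))^\ell$ matchings with $\ell$ edges has a subfamily $\mathcal M$, with at least two members and with common intersection $R$, such that
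\[
\Pr[\,C\setminus R\subset G\text{ for some }C\in\mathcal M\,]\geq1-\eps'\,.
\]

\begin{corollary}\label{cor:linear}
Every tropical formulation of a set at finite distance from the tropical linear space $\val\bm\Lcal_n$ has size $2^{\Omega(n^{1/3}/\log^{2/3}n)}$.
\end{corollary}

\begin{proof}
Let $\Scal$ be the family of perfect matchings, and let $S$ be uniform in $\Scal$. For a coloring, let $J$ and $J'$ be the sets of rows and of columns with the first color. Let $\Gcal$ consist of the graphs $G$ arising from colorings with $|J|\neq|J'|$. This holds whenever $|J|+|J'|$ is odd, so $\Pr[G\in\Gcal]\geq1/2$.

Permutation matrices show that $\val\bm\Lcal_n$ has property~(a) of Lemma~\ref{lemma:distance}. Property~(b) follows from the identity
\[
(|J|-|J'|)\,\bm z=\sum_{i\in J,\,j\notin J'}\bm x_{ij}-\sum_{i\notin J,\,j\in J'}\bm x_{ij}\,.
\]
By Proposition~\ref{prop:system}, it suffices to exclude separating monotone systems with $N\leq10^w$ variables, where $w=\lfloor c'(n/\log^2n)^{1/3}\rfloor$ and $c'>0$ is a small constant.

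Let $\Rcal$ and $\eps$ be as in~\eqref{eq:parameters}, let $\phi$ be saturated, and let $1\leq\ell\leq5w$. Suppose that the critical matchings with $\ell$ edges contain a subfamily $\mathcal M$ as above, with $\eps'=\eps/2$. The intersection $R$ is a proper subset of each $C\in\mathcal M$, so $\phi(R)<\phi(C)\leq1$. On the event $E_\phi(R)$, the graph $G$ contains $R$ but no member of $\mathcal M$. Thus $\Pr[E_\phi(R)]\leq\eps/2$, which contradicts saturation.

Since $\log(1/\eps)=O(w\log n)$, there are therefore at most $O(w^3\log^2n)^\ell$ critical matchings with $\ell$ edges. The set $S$ is $(3/n)$-spread and its subsets are matchings. Hence~\eqref{eq:critical} holds with $\gamma=1/10$ if $c'$ is small enough, and Proposition~\ref{prop:criterion} completes the proof.
\end{proof}

\begin{thebibliography}{CGRSS25}

\bibitem[AAGH20]{AAGH20}
X.~Allamigeon, A.~Aznag, S.~Gaubert, and Y.~Hamdi. The tropicalization of the entropic barrier. arXiv:2010.10205, 2020.

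\bibitem[ABGJ14]{ABGJ14}
X.~Allamigeon, P.~Benchimol, S.~Gaubert, and M.~Joswig. Combinatorial simplex algorithms can solve mean payoff games. \emph{SIAM J. Optim.}, 24(4), 2014.

\bibitem[ABGJ15]{ABGJ15}
X.~Allamigeon, P.~Benchimol, S.~Gaubert, and M.~Joswig. Tropicalizing the simplex algorithm. \emph{SIAM J. Discrete Math.}, 29(2), 2015.

\bibitem[ABGJ18]{ABGJ18}
X.~Allamigeon, P.~Benchimol, S.~Gaubert, and M.~Joswig. Log-barrier interior point methods are not strongly polynomial. \emph{SIAM J. Appl. Algebra Geom.}, 2(1), 2018.

\bibitem[AGG12]{AGG12}
M.~Akian, S.~Gaubert, and A.~Guterman. Tropical polyhedra are equivalent to mean payoff games. \emph{Internat. J. Algebra Comput.}, 22(1), 2012.

\bibitem[AGS18]{AGS18}
X.~Allamigeon, S.~Gaubert, and M.~Skomra. Solving generic nonarchimedean semidefinite programs using stochastic game algorithms. \emph{J. Symbolic Comput.}, 85, 2018.

\bibitem[AGV22]{AGV22}
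X.~Allamigeon, S.~Gaubert, and N.~Vandame. No self-concordant barrier interior point method is strongly polynomial. In \emph{Proc. STOC}, 2022. arXiv:2201.02186.

\bibitem[BE15]{BE15}
S.~Bubeck and R.~Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. In \emph{Proc. COLT}, 2015. arXiv:1412.1587.

\bibitem[CGRSS25]{CGRSS25}
B.~Cavalar, M.~G\"o\"os, A.~Riazanov, A.~Sofronova, and D.~Sokolov. Monotone circuit complexity of matching. arXiv:2507.16105, 2025.

\bibitem[CKR20]{CKR20}
B.~Cavalar, M.~Kumar, and B.~Rossman. Monotone circuit lower bounds from robust sunflowers. In \emph{Proc. LATIN}, 2020.

\bibitem[HS26]{HeS26}
C.~Hertrich and M.~Stargalla. Tropical circuits with scalar multiplication gates. arXiv:2607.11540, 2026.

\bibitem[JS82]{JS82}
M.~Jerrum and M.~Snir. Some exact complexity results for straight-line computations over semirings. \emph{J. ACM}, 29(3), 1982.

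\bibitem[LL69]{LL69}
T.~M. Liggett and S.~A. Lippman. Stochastic games with perfect information and time average payoff. \emph{SIAM Rev.}, 11(4), 1969.

\bibitem[NM95]{NM95}
K.~Nakayama and A.~Maruoka. Loop circuits and their relation to Razborov's approximation model. \emph{Inform. and Comput.}, 119(2), 1995.

\bibitem[OP19]{OP19}
M.~de Oliveira Oliveira and P.~Pudl\'ak. Representations of monotone Boolean functions by linear programs. \emph{ACM Trans. Comput. Theory}, 11(4), 2019.

\bibitem[Pud97]{Pud97}
P.~Pudl\'ak. Lower bounds for resolution and cutting plane proofs and monotone computations. \emph{J. Symbolic Logic}, 62(3), 1997.

\bibitem[Raz85]{Raz85}
A.~A. Razborov. Lower bounds on monotone complexity of the logical permanent. \emph{Mat. Zametki}, 37(6), 1985.

\bibitem[Ros14]{Ros14}
B.~Rossman. The monotone complexity of $k$-clique on random graphs. \emph{SIAM J. Comput.}, 43(1), 2014.

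\bibitem[Tal95]{Tal95}
M.~Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES}, 81, 1995.

\bibitem[Tar55]{Tar55}
A.~Tarski. A lattice-theoretical fixpoint theorem and its applications. \emph{Pacific J. Math.}, 5(2), 1955.

\end{thebibliography}
\end{document}
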